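# A Central Limit Theorem for Averaged Stochastic Extra-Gradient at Non-Hurwitz Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy and Ma (2023) proved a Central Limit Theorem (CLT) for the averaged Stochastic Extra-Gradient (SEG) method when a convex-concave objective is strongly convex and strongly concave near its saddle point. We extend this CLT to saddle points whose Jacobian has nonzero, purely imaginary eigenvalues, changing neither the algorithm nor the averaging. Suppose that the first nonlinear term along the rotating directions has degree $p-1$, damps the rotation, and does not resonate with it. Then the CLT holds with the Polyak–Ruppert covariance for step sizes $k^{-a}$ with $1/2<a<p/(2p-2)$, under both martingale-difference and state-dependent Markov noise. The upper limit on $a$ is sharp. Under resonance, for nondegenerate noise with all moments, the limit is still Gaussian, and we identify its strictly larger covariance. As a consequence, quadratic growth of the gap function can be weakened to quartic growth. Sixth-order growth does not suffice, and neither does quartic growth for a general monotone operator.

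## 1 Introduction

Confidence statements about the output of a stochastic algorithm rest on its limiting distribution. The model result is that of Polyak and Juditsky (1992). If the Jacobian $Q$ of the mean field at the root is Hurwitz, meaning here that its eigenvalues have positive real parts, then the averaged iterates are asymptotically normal with covariance $Q^{-1}\Sigma Q^{-\top}$, where $\Sigma$ is the noise covariance. This *Polyak–Ruppert covariance* is the smallest one that any choice of gain matrix can produce.

Roy and Ma (2023) obtained this limit for SEG applied to the Saddle Point Problem (SPP)

$$\min_{\theta\in\mathbb R^{d_\theta}}\ \max_{\mu\in\mathbb R^{d_\mu}}\ f(\theta,\mu),\tag{1}$$

with data that may follow a Markov chain controlled by the iterates. They take $f$ convex-concave, and strongly so near the saddle point, which makes $Q$ Hurwitz. Games, however, produce rotation, and an undamped rotation corresponds to imaginary eigenvalues. The covariance $Q^{-1}\Sigma Q^{-\top}$ makes sense whenever $Q$ is invertible. This leads to our question.

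> Is averaged SEG still asymptotically normal when the linearized dynamics only rotate, so that stability comes from the nonlinear terms? If so, for which step sizes, and with which covariance?

**Novelties.** The usual proof compares the algorithm with its linearization and shows that the norms of the linearization errors sum to $o_P(\sqrt n)$. In our setting that estimate is false whenever the average is $\sqrt n$-consistent (Lemmas D.1 and D.2). The errors have to cancel, and we exhibit the cancellation with a polynomial corrector. Two further facts shape the answer. First, convexity-concavity forces all quadratic terms of the field to vanish along the rotating directions, although monotonicity alone does not. Second, resonant terms survive the cancellation and contribute at exactly the scale $n^{-1/2}$.

Our **main contributions** are as follows. Here $p$ is the order of damping (Assumption 4.2) and $a_p=p/(2p-2)$. The setting of Roy and Ma has $p=2$ and $a_2=1$.

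1. Without resonance, averaged SEG has the Polyak–Ruppert limit for $1/2<a<a_p$ in both noise models (Theorems 5.2 and 6.2). No additional moments of the noise are needed.
2. With resonance, and under stronger noise conditions, the covariance becomes $Q^{-1}(\Sigma+\Delta)Q^{-\top}$ with an explicit nonzero $\Delta\succeq0$ (Theorem 6.3).
3. Our assumptions on the objective cover every smooth convex-concave $f$ with invertible $Q$ and quartic growth. In two variables they cover every analytic convex-concave $f$ with invertible $Q$, except the bilinear ones (Proposition 4.1).
4. Neither the threshold $a_p$ nor the growth exponent four can be improved (Theorems 7.1 and 7.2).

## 2 Related Work

**CLTs for averaged iterates.** Averaging under Markov noise is treated by Liang (2010), Fort (2015), Borkar et al. (2021) and Li et al. (2023), and decision-dependent sampling by Cutler et al. (2022). Kong and Srikant (2026) give finite-sample Gaussian approximations. All of these assume a linearly stable root. Once convergence is known, our case $p=2$ is close to this theory. The new limit theorems concern $p\ge4$.

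**SPP with imaginary spectrum.** For linear recursions, Mou et al. (2020) prove an $O(1/n)$ mean-square bound for the average without the Hurwitz condition, but their CLT assumes that condition. Hsieh et al. (2020) show that SEG fails to converge on a bilinear game and repair it with two step sizes and independent samples. Zhuang et al. (2026) prove last-iterate CLTs for this modified method. Those results are restricted to bilinear objectives, with a normalization that depends on the step sizes. Yoon and Loizou (2026) prove almost sure convergence of same-sample SEG under quasi-strict monotonicity. We know of no earlier Polyak–Ruppert CLT for a nonlinear problem with nonzero imaginary eigenvalues.

**Sources of our methods.** The polynomial changes of variables are normal forms in the sense of Poincaré and Dulac. Aleandri and Dai Pra (2024) use normal forms to study fluctuations at a Hopf point. The diffusion (8) is the effective equation of stochastic Krylov–Bogolyubov averaging; see Huang and Kuksin (2022). We use Poisson equations as correctors in the manner of Pardoux and Veretennikov (2001). Our handling of Markov noise follows Benveniste et al. (1990), Andrieu et al. (2005), Fort (2015) and Roy and Ma (2023). For the deterministic saddle flow, see Holding and Lestas (2017).

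## 3 Motivating Example

We adapt the pricing game discussed by Roy and Ma. Two competitors choose price offsets $\theta,\mu\in\mathbb R^2$. Each pays $c(x)=\frac12\sqrt{1+|x|^4}$ for an offset $x$, so small offsets add almost no cost. The market signals $w=(w',w'')$ respond to the rival's price with a delay:

$$w'_{k+1}=\tfrac12w'_k+\tfrac12M\mu_k+\xi'_{k+1},\qquad w''_{k+1}=\tfrac12w''_k+\tfrac12M\theta_k+\xi''_{k+1}.$$

Here $M=\operatorname{diag}(1,\omega)$ with $\omega\ge1$, and the innovations are independent standard Gaussian vectors. The players observe the field $(\nabla c(\theta)+w',\ \nabla c(\mu)-w'')$. Its stationary mean is the descent-ascent field of

$$f(\theta,\mu)=\theta^\top M\mu+c(\theta)-c(\mu).$$

At the saddle point $0$ the Jacobian has eigenvalues $\pm i$ and $\pm i\omega$, so none of the CLTs in Section 2 applies. Our results show that the average is asymptotically normal for $1/2<a<2/3$, and is not $\sqrt n$-consistent for $a>2/3$. In the first range its covariance is the Polyak–Ruppert one if $\omega\ne2$, and is strictly larger if $\omega=2$.

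## 4 Assumptions and Notations

Write $z=(\theta,\mu)\in\mathbb R^d$ and $H=(\nabla_\theta f,-\nabla_\mu f)$, and let $H(z,w)$ be the field observed with data $w$. The gap function is $\mathcal G(z)=f(\theta,\mu^*)-f(\theta^*,\mu)$. We write $|\cdot|$ for the Euclidean norm, $\nabla$ for Jacobians, and $X:Y=\operatorname{tr}(X^\top Y)$. Constants $c,C>0$, and those hidden in $\lesssim$, do not depend on the iteration. Throughout,

$$\eta_k=\eta k^{-a},\qquad \eta>0,\qquad \tfrac12<a<1,\qquad \bar z_n=\frac1n\sum_{k=1}^nz_k .$$

**Assumption 4.1.** The function $f$ is $C^1$, convex in $\theta$ and concave in $\mu$. There are a point $z^*=(\theta^*,\mu^*)$ and an invertible matrix $Q$ with $|H(z)-Q(z-z^*)|\lesssim|z-z^*|^2$ near $z^*$.

Let $\mathcal E$ be the *rotation subspace*, spanned by the real and imaginary parts of the eigenvectors of $Q$ with imaginary eigenvalues. Let $\Pi$ be the orthogonal projection onto $\mathcal E$. The restriction $A=Q|_{\mathcal E}$ is skew-symmetric (Appendix A), so $e^{tA}$ is a group of rotations.

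**Assumption 4.2 (damping of order $p$).** One of the following holds.

1. $\mathcal E=\{0\}$. We then put $p=2$ and $G=0$.
2. $\mathcal E\ne\{0\}$, $p\ge4$ is even, $H$ is $C^p$ near $z^*$, and
$$H(z^*+u)=Qu+G(u)+O(|u|^p),\qquad u\in\mathcal E,\tag{2}$$
where $G:\mathcal E\to\mathbb R^d$ is a homogeneous polynomial of degree $p-1$. For each nonzero $u\in\mathcal E$ there is a $t$ with $\langle e^{tA}u,G(e^{tA}u)\rangle>0$.

Two averages of $G$ will be needed:

$$\bar G(u)=\lim_{s\to\infty}\frac1s\int_0^sG(e^{tA}u)\,dt,\qquad F(u)=\lim_{s\to\infty}\frac1s\int_0^se^{-tA}\Pi G(e^{tA}u)\,dt.\tag{3}$$

We call the saddle point *non-resonant* if $\bar G\equiv0$. This is always so when $p=2$.

**Assumption 4.3.** There is a function $\mathcal V\ge1$ such that $|H(z^*,w)|\le\mathcal V(w)$ and $|H(z,w)-H(z',w)|\le\mathcal V(w)|z-z'|$ for all $z,z',w$.

**Proposition 4.1.** *Suppose Assumption 4.1 holds.*

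1. *If $f$ is $C^5$ near $z^*$ and $\mathcal G(z^*+u)\ge c|u|^4$ for small $u\in\mathcal E$, then Assumption 4.2 holds with $p\le4$.*
2. *Let $d_\theta=d_\mu=1$ and let $f$ be analytic near $z^*$. Unless $f-f(z^*)$ is locally a multiple of $(\theta-\theta^*)(\mu-\mu^*)$, Assumption 4.2 holds for some $p$ and the saddle point is non-resonant.*
3. *Under Assumption 4.2, the saddle point is non-resonant if no $p-1$ eigenvalues of $A$, with repetition allowed, sum to zero.*

**Remark 1.** The case $p=2$ does not require strong concavity, and so includes Lagrangians, which are linear in $\mu$. The case $p\ge4$ likewise allows damping from one player only, as in $\theta^\top M\mu+c(\theta)$.

In Section 3 we have $p=4$ and $G=(|\theta|^2\theta,|\mu|^2\mu)$. Part 3 of the proposition gives non-resonance when $\omega\ne2$. When $\omega=2$, the second coordinate of $G$ has mean $1/4$ along the orbit with $\theta(t)=(\cos t,\cos2t)$, so $\bar G\not\equiv0$.

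## 5 Martingale-difference Noise

**Algorithm 1 (SEG).** Starting from a fixed $z_1$, iterate

$$z_{k+1/2}=z_k-\eta_kH(z_k,w_{k+1}),\qquad z_{k+1}=z_k-\eta_kH(z_{k+1/2},w_{k+1}).\tag{4}$$

Let $\mathcal F_k$ be generated by the data up to $w_k$. We use the noise conditions of Roy and Ma, stated in conditional form.

**Assumption 5.1.** For every $z$, $\mathbb E[H(z,w_{k+1})\mid\mathcal F_k]=H(z)$, and $\mathbb E[\mathcal V(w_{k+1})^2\mid\mathcal F_k]\le C$. The variables $\xi_k=H(z^*,w_k)$ satisfy $\mathbb E[\xi_{k+1}\xi_{k+1}^\top\mid\mathcal F_k]\to\Sigma$ in probability. Moreover, $\sup_k\mathbb E[|\xi_{k+1}|^2\mathbf 1\{|\xi_{k+1}|>b\}\mid\mathcal F_k]\to0$ in probability as $b\to\infty$.

In this section $e_{k+1}=H(z_k,w_{k+1})-H(z_k)$.

**Theorem 5.1.** *Under Assumptions 4.1–4.3 and 5.1, Algorithm 1 satisfies $z_k\to z^*$ almost surely.*

**Theorem 5.2.** *Suppose in addition that the saddle point is non-resonant and that $a<a_p=p/(2p-2)$. Then*

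$$\sqrt n\,(\bar z_n-z^*)=-\frac{1}{\sqrt n}\sum_{k=1}^nQ^{-1}e_{k+1}+o_P(1),\tag{5}$$

*and $\sqrt n\,(\bar z_n-z^*)\xrightarrow{d}N(0,Q^{-1}\Sigma Q^{-\top})$.*

Both theorems are proved in Appendix B.

**Proof sketch.** Split $z-z^*=u+v$ along $\mathcal E$ and $\mathcal E^\perp$. A suitable Lyapunov function decreases at the rate $D=|u|^p+|v|^2$. Consequently $|z_k-z^*|$ is of order at most $\eta_k^{1/p}$, and the values of $D$ sum to $o_P(\sqrt n)$. We then construct a polynomial map $\Phi$, tangent to the identity, with

$$\nabla\Phi(z)H(z)=Q(z-z^*)+\bar G(u)+O(D).\tag{6}$$

Along the iterates, the left side is a telescoping term plus a martingale difference, up to $O(\eta_k)$. The telescoping part leaves a boundary term of order $\eta_n^{1/p-1}$, which is $o(\sqrt n)$ precisely when $a<a_p$.

## 6 State Dependent Markov Noise

The data now come from kernels $P_z$ with invariant laws $\pi_z$, and $H(z)=\int H(z,w)\,\pi_z(dw)$. As in Roy and Ma, the assumptions on $f$ refer to this mean field. For a signed measure $\sigma$ put $\|\sigma\|_W=\int W\,d|\sigma|$.

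**Assumption 6.1.** Let $\alpha>2$ and $W=\mathcal V^\alpha$. For every compact set there are $C<\infty$ and $\lambda<1$ such that, for $z,z'$ in that set, all $w$, all $j\ge0$ and $s\in\{1,\alpha\}$,

$$\pi_z(W)\le C,\qquad\|P_z^j(w,\cdot)-\pi_z\|_W\le C\lambda^jW(w),$$
$$\|P_z(w,\cdot)-P_{z'}(w,\cdot)\|_{\mathcal V^s}\le C|z-z'|\,\mathcal V(w)^s .$$

**Remark 2.** The first line is the standard consequence of the drift and minorization conditions used by Roy and Ma; see Andrieu et al. (2005, Section 6). The autoregression of Section 3 satisfies the assumption for every $\alpha$, with $\mathcal V(w)=C(1+|w|)$.

We use the truncated method of Roy and Ma. Take compact sets $\mathcal K_q\subset\operatorname{int}\mathcal K_{q+1}$ with union $\mathbb R^d$ and with $z_1\in\mathcal K_0$. Take thresholds $d_k\downarrow0$ with $\sum_k(\eta_k/d_k)^\alpha<\infty$, for instance $d_k=k^{-b}$ with $0<b<a-1/\alpha$.

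**Algorithm 2 (TSEG).** Fix $z_1$ and $\hat w_1=w_1$, and set $q=0$. At step $k$:

1. Draw $w_{k+1}\sim P_{z_k}(\hat w_k,\cdot)$ and compute a proposal $z'$ by (4).
2. If $z'\in\mathcal K_q$ and $|z'-z_k|<d_k$, set $(z_{k+1},\hat w_{k+1})=(z',w_{k+1})$.
3. Otherwise *restart*: set $(z_{k+1},\hat w_{k+1})=(z_1,w_1)$ and increase $q$ by one.

Let $U_z=\sum_{j\ge0}(P_z^jH(z,\cdot)-H(z))$ and $\hat U_z=P_zU_z$, so that $U_z-\hat U_z=H(z,\cdot)-H(z)$. In this section

$$e_{k+1}=U_{z_k}(w_{k+1})-\hat U_{z_k}(\hat w_k),\qquad\Sigma=\pi_{z^*}\big(U_{z^*}U_{z^*}^\top-\hat U_{z^*}\hat U_{z^*}^\top\big).\tag{7}$$

Thus $\Sigma$ is the long-run covariance of $H(z^*,\cdot)$ under $P_{z^*}$.

**Theorem 6.1.** *Under Assumptions 4.1–4.3 and 6.1, almost surely Algorithm 2 restarts finitely often and $z_k\to z^*$.*

**Theorem 6.2.** *If in addition the saddle point is non-resonant and $a<a_p$, then (5) holds and $\sqrt n\,(\bar z_n-z^*)\xrightarrow{d}N(0,Q^{-1}\Sigma Q^{-\top})$.*

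The remaining results also cover Algorithm 1 with independent data. We say that **condition M($\alpha$)** holds in either of two situations:

- Algorithm 2 is run under Assumption 6.1 with this $\alpha$.
- Algorithm 1 is run on i.i.d. data with $\mathbb EH(z,w)=H(z)$ and $\mathbb E\mathcal V(w)^\alpha<\infty$.

To describe the resonant case, let $p\ge4$ and suppose that $\Sigma_0=\Pi\Sigma\Pi$ is positive definite on $\mathcal E$. Let $\bar\Sigma$ be the time average of $e^{-tA}\Sigma_0e^{tA}$. The diffusion on $\mathcal E$

$$dY_t=-F(Y_t)\,dt+\bar\Sigma^{1/2}d\mathcal B_t,\tag{8}$$

driven by a standard Brownian motion $\mathcal B$, has a unique invariant law $\nu$. Define

$$\psi(y)=\int_0^\infty\mathbb E_y\,\bar G(Y_t)\,dt,\qquad\Delta=\int\nabla\psi\,\Sigma_0\,\nabla\psi^\top\,d\nu.\tag{9}$$

**Theorem 6.3.** *Suppose that Assumptions 4.1–4.3 hold with $p\ge4$, that M($\alpha$) holds for every $\alpha>2$, and that $\Sigma_0$ is positive definite on $\mathcal E$. If $a<a_p$, then*

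$$\sqrt n\,(\bar z_n-z^*)\xrightarrow{d}N\big(0,\ Q^{-1}(\Sigma+\Delta)Q^{-\top}\big).$$

*Moreover, $\Delta=0$ if and only if the saddle point is non-resonant.*

The excess $\Delta$ depends on neither $\eta$ nor $a$, so tuning the step size cannot remove it. The three theorems are proved in Appendix C.

**Proof sketch.** Shifting $z_k$ by $\eta_k\hat U_{z_k}(\hat w_k)$ reduces Theorems 6.1 and 6.2 to the argument of Section 5. For Theorem 6.3, the rescaled components $u_k/\eta_k^{1/p}$ rotate quickly while slowly following (8). The resonant term has size $\eta_k^{1-1/p}$ and decorrelates over about $\eta_k^{-2+2/p}$ steps. Its sum is therefore of order $\sqrt n$ for every $a<a_p$. The function $\psi$ converts this sum into a martingale, and rotational symmetry makes that martingale asymptotically uncorrelated with $\sum e_k$.

## 7 Sharpness

We first show that the range of step sizes is exact.

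**Theorem 7.1.** *Suppose that Assumptions 4.1–4.3 hold with $p\ge4$, that M($\alpha$) holds for some $\alpha>2$, and that $\Pi\Sigma\Pi\ne0$. If $a>a_p$, then $\sqrt n\,(\bar z_n-z^*)$ is not bounded in probability. If $a=a_p$, then (5) fails.*

Under the noise conditions of Theorem 6.3, it follows that **the expansion (5) holds if and only if $a<a_p$ and the saddle point is non-resonant.**

Next we show that Proposition 4.1(1) is as far as a growth condition can go.

**Theorem 7.2.** *Run Algorithm 1 with $H(z,w)=H(z)+w$ and i.i.d. standard Gaussian data. Each class below contains a smooth Lipschitz field $H$, with $z^*=0$ and $Q$ invertible, such that for every $\eta>0$ and $a\in(1/2,1)$ the sequence $\sqrt n\,\bar z_n$ is not bounded in probability.*

1. *Fields of convex-concave functions with $\mathcal G(z)\ge c|z|^6$ near $0$.*
2. *Monotone fields with $\langle H(z),z\rangle\ge c|z|^4$ near $0$.*

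The proofs are in Appendix D.

## 8 Conclusion and Discussion

Linear stability is not necessary for the Polyak–Ruppert CLT at a saddle point. Nonlinear damping can replace it, at the cost of a shorter range of step sizes and, under resonance, a larger covariance. Our proofs treat the extrapolation step as an $O(\eta_k^2)$ perturbation, so they apply to stochastic gradient descent ascent as well.

Several questions remain. We have not identified the limit law at $a=a_p$. Theorem 6.3 uses all moments and nondegenerate noise on $\mathcal E$. Assumption 4.2 also excludes problems whose rotating modes are damped at different orders.

# Appendix

From now on $z^*=0$. We write $z=u+v$ with $u=\Pi z$, and put

$$D(z)=|u|^p+|v|^2,\qquad\partial_A\varphi(u)=\nabla\varphi(u)Au,\qquad\varepsilon_k=\eta_k^{1/p},\qquad\gamma_k=\varepsilon_k^{p-1}.$$

Note that $\gamma_k\varepsilon_k=\eta_k$ and $\gamma_k\asymp k^{-a/(2a_p)}$. Hence

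$$a<a_p\quad\Longrightarrow\quad\frac1{\gamma_n}+\sum_{k\le n}\Big(\eta_k+\frac1{k\gamma_k}\Big)=o(\sqrt n).\tag{10}$$

## A Proofs for Section 4

Since $f$ is convex-concave, $H$ is monotone, $\langle H(z),z\rangle\ge\mathcal G(z)\ge0$, and $Q+Q^\top\succeq0$. If $Q\zeta=i\omega\zeta$, then $\zeta^*(Q+Q^\top)\zeta=0$, and so $Q^\top\zeta=-i\omega\zeta$. Therefore $A$ is skew-symmetric and $Q$ preserves both $\mathcal E$ and $\mathcal E^\perp$. The restriction $B=Q|_{\mathcal E^\perp}$ has no imaginary eigenvalue, so it is Hurwitz. Let $S\succ0$ solve $SB+B^\top S=I$, and set $|z|_S^2=|u|^2+v^\top Sv$.

Put $J=\operatorname{diag}(I_{d_\theta},-I_{d_\mu})$. Symmetry of the Hessian gives $\nabla H^\top=J\,\nabla H\,J$. In particular $QJ\zeta=JQ^\top\zeta=-i\omega J\zeta$, so $J\mathcal E=\mathcal E$.

We will repeatedly use the following *averaging fact*. A bounded one-parameter group on a finite-dimensional space is diagonalizable with imaginary exponents. Hence every vector equals its time average plus an element of the range of the generator. Applied to homogeneous polynomials of degree $p-1$, this shows that the limits (3) exist, and yields such polynomials $g:\mathcal E\to\mathbb R^d$ and $g_0:\mathcal E\to\mathcal E$ with

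$$\partial_Ag=G-\bar G,\qquad\partial_Ag_0-Ag_0=\Pi G-F.\tag{11}$$

By (2) and monotonicity, $\langle u,G(u)\rangle\ge0$. For $u\ne0$, the number $\langle u,F(u)\rangle$ is then the mean of a nonnegative trigonometric polynomial that is not identically zero, so it is positive. By homogeneity,

$$\langle u,F(u)\rangle\ge c|u|^p.\tag{12}$$

### A.1 Proof of Proposition 4.1

We may assume $\mathcal E\ne\{0\}$.

*Part 1.* Split $u\in\mathcal E$ as $u_\theta+u_\mu$ according to the two players. In the identity $0=u^\top Qu=f''(0)[u_\theta,u_\theta]-f''(0)[u_\mu,u_\mu]$ both contributions are nonnegative, so both vanish. The function $z\mapsto f''(z)[u_\theta,u_\theta]$ is thus minimal at $0$, which gives $f'''(0)[u_\theta,u_\theta,\cdot]=0$. In the same way $f'''(0)[u_\mu,u_\mu,\cdot]=0$.

Let $\kappa=f^{(4)}(0)[u_\theta,u_\theta,u_\mu,u_\mu]$. Convexity and concavity give, respectively,

$$0\le f''(tu_\mu)[u_\theta,u_\theta]=\tfrac12\kappa t^2+o(t^2),\qquad0\ge f''(tu_\theta)[u_\mu,u_\mu]=\tfrac12\kappa t^2+o(t^2).$$

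Hence $\kappa=0$. If $h$ has only $\theta$-coordinates, Cauchy–Schwarz for the positive semidefinite form $\nabla^2_{\theta\theta}f(tu_\mu)$ gives

$$\big(f''(tu_\mu)[u_\theta,h]\big)^2\le f''(tu_\mu)[u_\theta,u_\theta]\;f''(tu_\mu)[h,h]=o(t^2).$$

So $f'''(0)[u_\theta,u_\mu,h]=0$. Exchanging the players gives the same for $h$ with only $\mu$-coordinates. Altogether $f'''(0)[u,u,\cdot]=0$, which is (2) with $p=4$. Finally, $c|u|^4\le\langle H(u),u\rangle=\langle G(u),u\rangle+O(|u|^5)$ shows that $\langle G(u),u\rangle\ge c|u|^4$.

*Part 3.* The function $t\mapsto G(e^{tA}u)$ is a combination of exponentials whose exponents are sums of $p-1$ eigenvalues of $A$. If no such sum is zero, its mean is zero.

*Part 2.* Here $\mathcal E=\mathbb R^2$ and $Q$ is skew, so the quadratic part of $f$ is bilinear. Let $G$ be the first nonzero homogeneous term of $H(u)-Qu$, of degree $j\ge2$. It is monotone, being the limit of the monotone maps $s^{-j}(H(su)-sQu)$ as $s\downarrow0$.

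Suppose $\langle u,G(u)\rangle\equiv0$. Differentiating gives $\nabla G^\top u=-G$, while Euler's identity gives $\nabla G\,u=jG$. The positive semidefinite matrix $\nabla G+\nabla G^\top$ then has zero quadratic form at $u$, so it annihilates $u$. This says $(j-1)G=0$, a contradiction.

Thus $\langle u,G(u)\rangle$ is a nonzero nonnegative form, and its degree $p=j+1$ is even. Every nontrivial orbit is a full circle, so Assumption 4.2 holds. An odd number of terms $\pm i\omega$ cannot sum to zero, so Part 3 applies. ∎

### A.2 A Lyapunov function and a corrector

**Lemma A.1.** *Under Assumptions 4.1 and 4.2 there are polynomial maps $T$ and $\Phi$, both of the form $z+O(|z|^2)$, such that the following hold near $0$.*

1. $\Pi H(z)=Au+\Pi G(u)+O(D)$.
2. *The function $V=|T|_S^2$ satisfies $\nabla V\,H\ge cD$. The function $V_1=v^\top Sv$ satisfies $\nabla V_1\,H\ge\frac12|v|^2-C|u|^{2p-2}$.*
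3. *The identity (6) holds.*

*Proof.* If $\mathcal E=\{0\}$, take $T=\Phi=\mathrm{id}$. Now let $p\ge4$. Near $0$, both $|u|^{2p-3}$ and $|u|^{p/2}|v|$ are $O(D)$.

Let $L(u)$ be the Taylor polynomial of degree $p/2-1$ of the map $u\mapsto(\nabla H(u)-Q)|_{\mathcal E^\perp}$ on $\mathcal E$. Then $L(0)=0$, and expanding in $v$ gives

$$H(z)=Qz+G(u)+L(u)v+O(D).\tag{13}$$

By (2), the derivatives of $H(u)-Qu$ along $\mathcal E$ vanish at $0$ up to order $p-2$. So $(\nabla H(u)-Q)\Pi=O(|u|^{p-2})$. Transposing, and using $\nabla H^\top=J\nabla HJ$ and $J\Pi=\Pi J$, we get $\Pi(\nabla H(u)-Q)=O(|u|^{p-2})$. Since $p-2>p/2-1$, this forces $\Pi L=0$, and Part 1 follows.

By (13), $\nabla V_1H=|v|^2+O(|z||v|^2+|v||u|^{p-1})$. This gives the bound on $V_1$, and also $\nabla V_1H=|v|^2+O(|z|D)$. Set $T(z)=z-g_0(u)$. By Part 1 and (11),

$$\Pi\,\nabla T\,H=Au+\Pi G-\partial_Ag_0+O(D)=A\,\Pi T+F(u)+O(D).$$

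As $A$ is skew, $\nabla V\,H=2\langle u,F(u)\rangle+|v|^2+O(|z|D)$. Part 2 now follows from (12).

For Part 3, let $K$ be a homogeneous polynomial on $\mathcal E$ whose values are linear maps $\mathcal E^\perp\to\mathbb R^d$. The equation $\partial_AN+NB=K$ has the solution

$$N(u)=\int_0^\infty K(e^{-tA}u)e^{-tB}\,dt,$$

which is homogeneous of the same degree. Denoting homogeneous parts by subscripts, we can therefore solve $\partial_AN_j+N_jB=L_j-\sum_{1\le i<j}N_iL_{j-i}$ successively for $j=1,\dots,p/2-1$. The sum $N=\sum_jN_j$ satisfies

$$N(0)=0,\qquad\partial_AN+N(B+L)=L+O(|u|^{p/2}).$$

By (13), the derivative of $N(u)v$ along $H$ is

$$\big(\partial_AN+N(B+L)\big)v+O(|u|^{p-1}|v|+|u|^p+D)=L(u)v+O(D).$$

The derivative of $g(u)$ along $H$ is $G-\bar G+O(D)$. Subtracting both from (13) shows that $\Phi(z)=z-g(u)-N(u)v$ satisfies (6). ∎

## B Proofs for Section 5

### B.1 A form common to both noise models

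We work with an adapted sequence $x_k$ close to $z_k$, and define $r_{k+1}$ by

$$x_{k+1}=x_k-\eta_k\big(H(x_k)+e_{k+1}\big)+\eta_k^2r_{k+1}.\tag{14}$$

Put $u_k=\Pi x_k$, $v_k=x_k-u_k$ and $R_{k+1}=1+|e_{k+1}|^2+|r_{k+1}|$.

A *window* consists of a deterministic time $m$, a radius $\rho$ and a stopping time $\tau\ge m$ with three properties. In them, $I_k=\mathbf 1\{m\le k<\tau\}$ and $k\ge m$.

- $|x_k|,|z_k|\le\rho$ whenever $I_k=1$.
- The $e_{k+1}I_k$ are martingale differences with uniformly integrable conditional variances.
- $\mathbb E[R_{k+1}I_{k+1}]\lesssim1$ and $\mathbb E[|x_k-z_k|I_k]\lesssim\eta_k$.

The proofs of Theorems 5.1 and 5.2 use only Lemma A.1, monotonicity, and the following two facts.

**(P1)** $H$ is locally Lipschitz and $x_k-z_k\to0$ almost surely. There are countably many windows whose events $\{\tau=\infty\}$ cover almost all of the sample space.

**(P2)** If $z_k\to0$ almost surely, then for each $\rho>0$ there are windows of radius $\rho$ with $\mathbb P(\tau=\infty)$ arbitrarily close to one, and $n^{-1/2}\sum_{k\le n}e_{k+1}\xrightarrow{d}N(0,\Sigma)$.

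Once convergence is known, it therefore suffices to prove $O_P$ and $o_P$ statements on $\{\tau=\infty\}$, for windows of small radius and with sums starting at $m$. We do so without further comment.

*Verification for Algorithm 1.* Take $x_k=z_k$. Assumptions 4.3 and 5.1 make $H$ Lipschitz, and by continuity the unbiasedness extends to $\mathcal F_k$-measurable arguments. They also give

$$|r_{k+1}|\le\mathcal V(w_{k+1})^2(1+|z_k|),\qquad\mathbb E[|e_{k+1}|^2\mid\mathcal F_k]\lesssim1+|z_k|^2 .$$

So $\tau=\inf\{k\ge m:|z_k|>\rho\}$ defines a window.

The function $\phi(z)=\sqrt{1+|z|^2}$ is 1-Lipschitz, and concavity of the square root gives

$$\phi(z+h)\le\phi(z)+\frac{2\langle z,h\rangle+|h|^2}{2\phi(z)}.\tag{15}$$

Since $\langle z,H(z)\rangle\ge0$, we obtain $\mathbb E[\phi(z_{k+1})\mid\mathcal F_k]\le(1+C\eta_k^2)\phi(z_k)$. By supermartingale convergence the iterates are almost surely bounded. This proves (P1), and the claim about windows in (P2) is clear.

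If $z_k\to0$, the martingale differences $(e_{k+1}-\xi_{k+1})I_k$ have variances $O(\mathbb E[|z_k|^2I_k])\to0$. Their sum is thus $o_P(\sqrt n)$. Assumption 5.1 gives convergence of the averaged conditional covariances of $\xi_{k+1}$ and the conditional Lindeberg condition. The martingale CLT (Hall and Heyde, 1980, Corollary 3.1) completes (P2).

### B.2 Proof of Theorem 5.1

By monotonicity the flow of $\dot z=-H(z)$ is nonexpansive. By Lemma A.1(2) it attracts a neighborhood of $0$ to $0$, so the basin of $0$ is open. Nonexpansiveness makes the basin closed as well. Hence $0$ is globally asymptotically stable.

On $\{\tau=\infty\}$ the sequence $x_k$ is bounded, and $\sum_k(\eta_ke_{k+1}-\eta_k^2r_{k+1})$ converges almost surely because $\sum\eta_k^2<\infty$. The Kushner–Clark theorem (1978, Theorem 2.3.1) states that a bounded recursion (14), with $\eta_k\to0$, $\sum\eta_k=\infty$ and a convergent perturbation series, tends to the globally asymptotically stable point of the flow. By (P1), $z_k\to0$ almost surely. ∎

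### B.3 Proof of Theorem 5.2

When $I_{k+1}=1$, the increment $h=x_{k+1}-x_k$ satisfies $|h|\le2\rho$. Thus $|h|^2\le\eta_k|h||H(x_k)+e_{k+1}|+2\rho\eta_k^2|r_{k+1}|$, and so $|h|^2\lesssim\eta_k^2R_{k+1}$. For every polynomial map $\Psi$, Taylor's formula then gives

$$\Psi(x_{k+1})=\Psi(x_k)-\eta_k\nabla\Psi(x_k)\big(H(x_k)+e_{k+1}\big)+O(\eta_k^2R_{k+1}).\tag{16}$$

**Size of the iterates.** Write $V_k=V(x_k)$, $D_k=D(x_k)$ and $X_k=T(x_k)-\eta_k\nabla T(x_k)H(x_k)$. Apply (16) to $T$, and use the inequality $|y|_S^2\le|y'|_S^2+2|y|_S|y-y'|_S$ with the bounded vector $y=T(x_{k+1})$. This gives

$$V_{k+1}I_{k+1}\le|X_k-\eta_k\nabla T(x_k)e_{k+1}|_S^2\,I_k+C\eta_k^2R_{k+1}I_{k+1}.\tag{17}$$

Near $0$ we have $D\gtrsim V^{p/2}\ge\varepsilon_k^{p-2}V-\varepsilon_k^p$. By Lemma A.1(2), when $I_k=1$,

$$|X_k|_S^2\le V_k-c\eta_kD_k+C\eta_k^2\le(1-c'\gamma_k^2)V_k+C'\gamma_k^2\varepsilon_k^2.\tag{18}$$

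In particular, for every $a\in(1/2,1)$ and every event $\Omega'\in\mathcal F_k$,

$$\mathbb E[V_{k+1}I_{k+1};\Omega']\le\mathbb E[(V_k-c\eta_kD_k)I_k;\Omega']+C\eta_k^2.\tag{19}$$

Chung's lemma (1954) states that if $0\le b_{k+1}\le(1-ck^{-s})b_k+Ck^{-s-t}$ for large $k$, with $0<s<1$ and $t>0$, then $b_k=O(k^{-t})$. Let $a<a_p$ and $b_k=\mathbb E[V_kI_k]$. By (17) and (18) the lemma applies with $s=a/a_p$, and gives

$$\mathbb E[|x_k|^2I_k]\lesssim b_k\lesssim\varepsilon_k^2.\tag{20}$$

Divide (19) by $\eta_k$ and sum by parts, using $\eta_k^{-1}-\eta_{k-1}^{-1}\lesssim(k\eta_k)^{-1}$. By (10),

$$\sum_{k\le n}\mathbb E[D_kI_k]\lesssim1+\sum_{k\le n}\Big(\frac{\varepsilon_k}{k\gamma_k}+\eta_k\Big)=o(\sqrt n).\tag{21}$$

**The expansion.** Apply (16) to $\Phi$ and insert (6):

$$Qx_k+\bar G(u_k)+e_{k+1}=\frac{\Phi(x_k)-\Phi(x_{k+1})}{\eta_k}-(\nabla\Phi(x_k)-I)e_{k+1}+O(D_k+\eta_kR_{k+1}).$$

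We sum each term on the right over $k\le n$.

- By summation by parts and (20), the first gives $O_P\big(\gamma_n^{-1}+\sum_{k\le n}(k\gamma_k)^{-1}\big)=o_P(\sqrt n)$.
- The second, multiplied by $I_k$, is a martingale difference with variance $O(\mathbb E[|x_k|^2|e_{k+1}|^2I_k])$. This tends to zero, since $x_kI_k$ is bounded and tends to zero and the conditional variances are uniformly integrable. The sum is $o_P(\sqrt n)$.
- The third gives $o_P(\sqrt n)$ by (10) and (21).

Also $\sum_{k\le n}|x_k-z_k|=o_P(\sqrt n)$. Therefore, with or without resonance,

$$Q\sum_{k\le n}z_k=-\sum_{k\le n}e_{k+1}-\sum_{k\le n}\bar G(u_k)+o_P(\sqrt n).\tag{22}$$

When $\bar G\equiv0$ this is (5), and (P2) gives the limit law. ∎

## C Proofs for Section 6

### C.1 Proof of Theorems 6.1 and 6.2

It suffices to show that there are finitely many restarts and to verify (P1) and (P2).

**Poisson solutions.** By Hölder's inequality, the geometric bound in Assumption 6.1 holds for every weight $\mathcal V^s$ with $1\le s\le\alpha$. So $Z_z=\sum_{j\ge0}(P_z^j-\pi_z)$ is locally bounded as an operator on functions dominated by $\mathcal V$. The identities

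$$\pi_z-\pi_{z'}=\pi_z(P_z-P_{z'})Z_{z'},\qquad Z_z+\pi_z=(I-P_z+\pi_z)^{-1}$$

show that $\pi_z$ and $Z_z$ are locally Lipschitz in $z$. Hence $H$ is locally Lipschitz, and on compact sets

$$|U_z|+|\hat U_z|\lesssim\mathcal V,\qquad|U_z-U_{z'}|+|\hat U_z-\hat U_{z'}|\lesssim|z-z'|\,\mathcal V.\tag{23}$$

Set $x_k=z_k-\eta_k\hat U_{z_k}(\hat w_k)$. If step $k$ is not a restart, then (14) holds with

$$\begin{aligned}\eta_k^2r_{k+1}={}&\eta_k\big[H(x_k)-H(z_k)\big]-\eta_k\big[H(z_{k+1/2},w_{k+1})-H(z_k,w_{k+1})\big]\\&+\big(\eta_k\hat U_{z_k}-\eta_{k+1}\hat U_{z_{k+1}}\big)(w_{k+1}).\end{aligned}$$

With $t=\eta_k\mathcal V(w_{k+1})$, the proposed increment has norm at most $t(1+t)(1+|z_k|)$. An accepted increment is also bounded by $d_1$, so it is $O(t)$ for bounded $z_k$. Thus, for a step without restart and with $z_k,z_{k+1},x_k$ in a fixed ball,

$$|e_{k+1}|\lesssim\mathcal V(\hat w_k)+\mathcal V(w_{k+1}),\qquad|r_{k+1}|\lesssim\mathcal V(\hat w_k)+\mathcal V(w_{k+1})^2.\tag{24}$$

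The first bound needs only that $z_k$ lie in the ball.

**Moments.** Let $\tau\ge m$ be a stopping time such that $|z_k|\le\rho$ for $m\le k<\tau$, and no $z_k$ with $m<k<\tau$ comes from a restart. We claim that

$$\mathbb E\big[(W(\hat w_k)+W(w_{k+1}))I_k\mid\mathcal F_m\big]\le C_\rho W(\hat w_m),\qquad k\ge m.\tag{25}$$

Put $W_k=W(\hat w_k)I_k$. Since $P_z^jW\le CW$ on the ball,

$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le\mathbb E[W(w_{k+1})I_k\mid\mathcal F_k]\le CW_k .$$

Choose $l$ with $P_z^lW\le W/4+C$ on the ball. For $0\le j<l$ we have $|z_{k+j}-z_k|\le ld_k$ when $I_{k+j}=1$. The Lipschitz property of the kernels then gives

$$\mathbb E\big[(P_{z_k}^{l-j-1}W)(\hat w_{k+j+1})I_{k+j+1}\mid\mathcal F_{k+j}\big]\le(P_{z_k}^{l-j}W)(\hat w_{k+j})I_{k+j}+Cd_kW_{k+j}.$$

Chaining these bounds yields $\mathbb E[W_{k+l}\mid\mathcal F_k]\le(\frac14+Cd_k)W_k+C$. The factor is at most $\frac12$ beyond a fixed index, and the one-step bound covers the boundedly many remaining steps. This proves (25).

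**Finitely many restarts.** Let $\rho=\phi(z_1)+3$. For large $q$, the set $\mathcal K_q$ contains the ball of radius $\rho+1$. Suppose the $q$th restart produces $z_m$, so that $m>q$, and condition on $\mathcal F_m$. Let $\tau$ be the first $k>m$ at which $|z_k|>\rho$ or $z_k$ comes from a restart.

Fix a small $c>0$. By (25), outside an event of probability $O\big(\sum_{k\ge m}(\eta_k/d_k)^\alpha\big)$, we have $\eta_k\mathcal V(w_{k+1})\le cd_k$ for all $m\le k<\tau$. For large $q$ all these proposals are then accepted, and $|x_k-z_k|\le1$ for $m\le k\le\tau$. By (15), (24) and $\langle x,H(x)\rangle\ge0$, for $m\le k<\tau$,

$$\phi(x_{k+1})\le\phi(x_k)-\eta_k\nabla\phi(x_k)e_{k+1}+C\eta_k^2\big(\mathcal V(\hat w_k)^2+\mathcal V(w_{k+1})^2\big).$$

By (25) and the inequalities of Doob and Markov, all partial sums of the last two terms are at most one, outside a further event of probability $O(\sum_{k\ge m}\eta_k^2)$. If $\tau$ were finite, we would get $|z_\tau|\le\phi(x_\tau)+1\le\phi(z_1)+3=\rho$ with no restart at $\tau$. This contradicts the definition of $\tau$.

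So for large $q$, the conditional probability of another restart is at most $\frac12$. Almost surely there are finitely many restarts, and the iterates are bounded.

**Windows.** By (25), $\sum_k\eta_k^2\mathcal V(\hat w_k)^2<\infty$ almost surely, so $x_k-z_k\to0$. Given $m,\rho,b$, put $\tau=m$ if $\mathcal V(\hat w_m)>b$. Otherwise let $\tau$ be the first $k\ge m$ at which $\max(|z_k|,|x_k|)>\rho$, or at which $k>m$ and $z_k$ comes from a restart. By (24) and (25) this is a window, and $e_{k+1}I_k$ is bounded in $L^\alpha$. Integer values of $m,\rho,b$ give (P1). Taking first $m$ and then $b$ large gives the windows required in (P2).

**The martingale CLT.** We have $\mathbb E[e_{k+1}e_{k+1}^\top\mid\mathcal F_k]=\Gamma_{z_k}(\hat w_k)$, where $\Gamma_z=P_z(U_zU_z^\top)-\hat U_z\hat U_z^\top$. By (23) and Assumption 6.1, $|\Gamma_z-\Gamma_0|\lesssim|z|W$. Also $\pi_0(\Gamma_0)=\Sigma$.

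Let $\Lambda=\sum_{j\ge0}(P_0^j\Gamma_0-\Sigma)$. Then $|\Lambda|\lesssim\mathcal V^2$, $\Lambda-P_0\Lambda=\Gamma_0-\Sigma$ and $|P_z\Lambda-P_0\Lambda|\lesssim|z|W$. It follows that, when $I_k=1$,

$$e_{k+1}e_{k+1}^\top-\Sigma=\Lambda(\hat w_k)-\Lambda(w_{k+1})+\zeta_{k+1}+O\big(|z_k|W(\hat w_k)\big).\tag{26}$$

Here $\zeta_{k+1}$ is $e_{k+1}e_{k+1}^\top+\Lambda(w_{k+1})$ minus its conditional mean.

On $\{\tau=\infty\}$ the terms in $\Lambda$ telescope. The martingale differences $\zeta_{k+1}I_k$ are bounded in $L^{\alpha/2}$ with $\alpha/2>1$, so their sum is $o_P(n)$. So is the sum of the last terms, by (25) and $z_k\to0$. Hence

$$\frac1n\sum_{k\le n}e_{k+1}e_{k+1}^\top\xrightarrow{P}\Sigma.\tag{27}$$

Martingale differences that are bounded in $L^\alpha$, $\alpha>2$, and satisfy (27) obey the CLT with covariance $\Sigma$ (Hall and Heyde, 1980, Theorem 3.2). We apply this after replacing $e_{k+1}$, for $k\ge\tau$, by independent $N(0,\Sigma)$ vectors. The replacement changes nothing on $\{\tau=\infty\}$, whose probability is arbitrarily close to one. This proves (P2). ∎

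For Algorithm 1 with i.i.d. data and M($\alpha$), the bounds (24), (26) and (27) hold as well. In that case $P_z(w,\cdot)$ is the law of the data, $\hat U_z=0$ and $\Lambda=0$, and the moment bounds are immediate.

### C.2 Proof of Theorem 6.3

Fix a window of small radius. Write $O_*(b_k)$ for variables whose $L^q$ norms on $\{\tau=\infty\}$ are $O(b_k)$ for every finite $q$. By hypothesis, $e_{k+1}I_k$ and $R_{k+1}I_{k+1}$ are bounded in every $L^q$.

**Step 1: higher moments.** For $q\ge2$ and Euclidean random vectors with $\mathbb E[Y\mid X]=0$, the 2-smoothness of $L^q$ gives $\|X+Y\|_q^2\le\|X\|_q^2+C_q\|Y\|_q^2$ (Pinelis, 1994). Applying this in (17) and using (18), we find that $b_k=\|V_kI_k\|_{q/2}$ satisfies

$$b_{k+1}\le(1-c\gamma_k^2)b_k+C\gamma_k^2\varepsilon_k^2$$

for large $k$. Chung's lemma gives $\|x_kI_k\|_q\lesssim\varepsilon_k$.

Repeat the argument with the map $z\mapsto v$ in place of $T$. By the second bound in Lemma A.1(2), $b_k'=\|V_1(x_k)I_k\|_{q/2}$ satisfies

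$$b'_{k+1}\le(1-c\eta_k)b_k'+C\eta_k\varepsilon_k^{2p-2}+C\eta_k^2 .$$

So $b_k'\lesssim\eta_k$. Consequently $D_k=O_*(\eta_k)$, and with $y_k=u_k/\varepsilon_k$ the sequence $y_kI_k$ is bounded in every $L^q$.

**Step 2: test functions.** Let $\mathcal C$ consist of the smooth functions $\varphi$ on $\mathcal E$ whose derivatives of all orders grow at most polynomially, and whose rotations $\varphi\circ e^{tA}$ span a finite-dimensional space. This class is an algebra, contains the polynomials, and is closed under differentiation. By the averaging fact, every $\Theta\in\mathcal C$ can be written as

$$\Theta=\bar\Theta+\partial_A\chi,\qquad\bar\Theta,\chi\in\mathcal C,\tag{28}$$

where $\bar\Theta$ is the time average. Call $\varphi$ *invariant* if $\partial_A\varphi=0$. Define

$$\mathcal L_0\varphi=-\nabla\varphi\,\Pi G+\tfrac12\nabla^2\varphi:\Sigma_0,\qquad\mathcal L\varphi=-\nabla\varphi\,F+\tfrac12\nabla^2\varphi:\bar\Sigma .$$

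For invariant $\varphi$ we have $\nabla\varphi(e^{tA}y)=\nabla\varphi(y)e^{-tA}$ and $\nabla^2\varphi(e^{tA}y)=e^{tA}\nabla^2\varphi(y)e^{-tA}$. Hence $\overline{\mathcal L_0\varphi}=\mathcal L\varphi$.

The operator $\mathcal L$ generates (8), which has a constant nondegenerate diffusion matrix and a locally bounded drift satisfying (12). Such a diffusion has a unique invariant law $\nu$, with full support and all moments. By Pardoux and Veretennikov (2001, Theorem 1), if $\Theta$ grows at most polynomially and $\nu(\Theta)=0$, then

$$\varphi(y)=\int_0^\infty\mathbb E_y\Theta(Y_t)\,dt$$

is a polynomially bounded solution of $\mathcal L\varphi=-\Theta$, lying in every $W^{2,q}_{\rm loc}$.

If $\Theta\in\mathcal C$ is invariant, then $\varphi$ is an invariant element of $\mathcal C$. Invariance holds because the law of (8) is equivariant under $e^{tA}$. For the derivatives, rescale the ball of radius $(1+|y|)^{1-p}$ around $y$ to the unit ball. The rescaled drift and its derivatives are bounded uniformly in $y$. Elliptic regularity and interior Schauder estimates then bound each derivative of $\varphi$ polynomially.

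By uniqueness, $\nu$ is preserved by $e^{tA}$, and also by $y\mapsto-y$ because $F$ is odd. Since $\bar G$ is odd, $\nu(\bar G)=0$. Thus the coordinates of $\psi$ are invariant elements of $\mathcal C$, and $\mathcal L\psi=-\bar G$.

**Step 3: a discrete Itô formula.** Put $\beta_k=\eta_k+(k\gamma_k)^{-1}$. Then $\beta_k=o(\gamma_k)$, and $\sum_{k\le n}\beta_k=o(\sqrt n)$ by (10). Lemma A.1(1), Step 1 and $\varepsilon_k/\varepsilon_{k+1}=1+O(1/k)$ give

$$y_{k+1}-y_k=-\eta_kAy_k-\gamma_k\Pi e_{k+1}-\gamma_k^2\,\Pi G(y_k)+O_*(\gamma_k\beta_k).$$

In particular this increment is $O_*(\gamma_k)$. Since $\gamma_k^2\lesssim\eta_k\lesssim\gamma_k$, Taylor's formula yields, for $\varphi\in\mathcal C$,

$$\begin{aligned}\varphi(y_{k+1})-\varphi(y_k)={}&-\eta_k\partial_A\varphi-\gamma_k\nabla\varphi\,\Pi e_{k+1}+\gamma_k^2\mathcal L_0\varphi\\&+\tfrac12\gamma_k^2\,\nabla^2\varphi:\Pi(e_{k+1}e_{k+1}^\top-\Sigma)\Pi+O_*(\gamma_k\beta_k),\end{aligned}\tag{29}$$

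where the functions on the right are evaluated at $y_k$.

Call a sequence $\Xi_k$ *negligible* if $\sum_{k\le n}\gamma_k\Xi_k=o_P(\sqrt n)$ and $\sum_{k\le n}\Xi_k=o_P(n)$. For $\varphi\in\mathcal C$, the following four kinds of sequences are negligible.

(i) *Any sequence that is $O_*(\beta_k/\gamma_k)$.* This follows from the two properties of $\beta_k$.

(ii) *The sequences $c_k(\varphi(y_{k+1})-\varphi(y_k))$ with $c_k=\gamma_k^{-2}$ or $c_k=\eta_k^{-1}$.* Summation by parts bounds the two sums by $O_P(\gamma_nc_n)$ and $O_P(c_n)$, and $c_n\lesssim\gamma_n^{-2}=o(n)$.

(iii) *The sequence $\varphi(y_k)(e_{k+1}e_{k+1}^\top-\Sigma)$.* Let $c_k$ be $1$ or $\gamma_k$. Multiply (26) by $c_k\varphi(y_k)$ and sum by parts. The increments of $c_k\varphi(y_k)$ are $O_*(c_k\varepsilon_k)$, and $z_k=O_*(\varepsilon_k)$. The sum is therefore

$$O_P\Big(1+\Big(\sum_{k\le n}c_k^2\Big)^{1/2}+\sum_{k\le n}c_k\varepsilon_k\Big).$$

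This is $o_P(n)$ in the first case and $o_P(\sqrt n)$ in the second.

(iv) *The sequence $\partial_A\varphi(y_k)$.* By (29),

$$\partial_A\varphi(y_k)=-\eta_k^{-1}(\varphi(y_{k+1})-\varphi(y_k))-\varepsilon_k^{-1}\nabla\varphi(y_k)\Pi e_{k+1}+O_*(\varepsilon_k^{p-2}).$$

The first term is covered by (ii). The last is covered by (i), since $\varepsilon_k^{p-2}\lesssim\varepsilon_k\le\beta_k/\gamma_k$. The middle term is a martingale difference. It is negligible because $\gamma_k/\varepsilon_k\to0$ and $\sqrt n/\varepsilon_n=o(n)$.

Now let $\varphi\in\mathcal C$ be invariant. Divide (29) by $\gamma_k^2$ and apply (28) to $\mathcal L_0\varphi$. By (i)–(iv),

$$\mathcal L\varphi(y_k)-\gamma_k^{-1}\nabla\varphi(y_k)\Pi e_{k+1}\quad\text{is negligible.}\tag{30}$$

**Step 4: a law of large numbers.** Given $\Theta\in\mathcal C$, use Step 2 to solve $\mathcal L\varphi=\bar\Theta-\nu(\bar\Theta)$. Note that $\nu(\bar\Theta)=\nu(\Theta)$. The martingale terms in (30) sum to $O_P(\sqrt n/\gamma_n)=o_P(n)$. Together with (28) and (iv), this gives

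$$\frac1n\sum_{k\le n}\Theta(y_k)\xrightarrow{P}\nu(\Theta).\tag{31}$$

**Step 5: the limit.** By homogeneity, $\bar G(u_k)=\gamma_k\bar G(y_k)=-\gamma_k\mathcal L\psi(y_k)$. Inserting (30) into (22), we obtain

$$Q\sum_{k\le n}z_k=-\sum_{k\le n}K(y_k)e_{k+1}+o_P(\sqrt n),\qquad K=I-\nabla\psi\,\Pi .$$

The martingale differences $K(y_k)e_{k+1}I_k$ are bounded in every $L^q$. By (iii) and (31), the average of their outer products converges in probability, on $\{\tau=\infty\}$, to $\nu(K\Sigma K^\top)$.

Rotation invariance of $\nu$ and $\psi$ gives $\nu(\nabla\psi)=\nu(\nabla\psi)e^{-tA}$ for all $t$. Since $A$ is invertible, $\nu(\nabla\psi)=0$. Hence $\nu(K\Sigma K^\top)=\Sigma+\Delta$. The martingale CLT, applied as at the end of C.1, gives the stated limit.

Finally, $\Sigma_0$ is positive definite on $\mathcal E$ and $\nu$ has full support. So $\Delta=0$ forces $\psi$ to be constant, and then $\bar G=-\mathcal L\psi=0$. The converse is immediate from (9). ∎

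## D Proofs for Section 7

Put $s_n=\sqrt n\,\eta_n$, so that $\sum_{k\ge n}\eta_k^2\asymp s_n^2\to0$. In the two lemmas below we assume M($\alpha$) for some $\alpha>2$, almost sure convergence $z_k\to0$, and (19).

**Lemma D.1.** *If $\sqrt n\,\bar z_n=O_P(1)$, then $x_n=O_P(s_n)$ and $\sum_{k=n}^{2n}D_k=O_P(n\eta_n)$. If (5) holds, then moreover $x_n=o_P(s_n)$.*

*Proof.* Let $|H(x)|\le\kappa|x|$ on the ball of the window. Put $\ell=\lfloor1/(3\kappa\eta_n)\rfloor$ and $\delta=\max_{n\le k\le n+\ell}|x_k-x_n|$. By (14) and Doob's inequality,

$$\delta\le\tfrac13(|x_n|+\delta)+O_P(\sqrt{\eta_n}).$$

So $\delta\le\frac12|x_n|+O_P(\sqrt{\eta_n})$, and therefore

$$|x_n|\le\frac2\ell\Big|\sum_{k=n+1}^{n+\ell}x_k\Big|+O_P(\sqrt{\eta_n}).$$

The sum is $O_P(\sqrt n)$ under the first hypothesis. Under (5) it is $o_P(\sqrt n)$, because $\ell=o(n)$. Since $\sqrt{\eta_n}=o(s_n)$, both claims about $x_n$ follow.

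Now sum (19) over $k\ge n$ with $\Omega'=\{|x_n|\le bs_n\}$, where $b$ is large. This gives $\sum_{k\ge n}\eta_kD_k=O_P(s_n^2)$, which implies the remaining claim. ∎

**Lemma D.2.** *If $\Pi\Sigma\Pi\ne0$, the following two statements cannot both hold:*

$$x_n=O_P(s_n),\qquad\sum_{k=n}^{2n}|\Pi H(x_k)-Au_k|=o_P(\sqrt n).\tag{32}$$

*Proof.* Suppose both hold, and fix a window with $\mathbb P(\tau=\infty)\ge\frac12$. Put $t_k=\sum_{j<k}\eta_j$ and $\tilde u_k=e^{t_kA}u_k$. For an integer $\lambda\ge2$ let

$$M_n=\sum_{k=n}^{\lambda n-1}\eta_ke^{t_{k+1}A}\,\Pi e_{k+1}I_k .$$

Since $I-\eta_kA=e^{-\eta_kA}+O(\eta_k^2)$, (14) and (32) give $\tilde u_{\lambda n}=\tilde u_n-M_n+o_P(s_n)$ on $\{\tau=\infty\}$.

Burkholder's inequality gives $\|M_n\|_\alpha\le Cs_n$. Orthogonality of the increments, (27) and Fatou's lemma give $\|M_n\|_2\ge cs_n$ for large $n$, using only the terms with $k<2n$. By interpolation,

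$$\liminf_n\ \mathbb E|M_n|/s_n\ge c'>0.\tag{33}$$

None of these constants depends on $\lambda$.

Let $\vartheta=\tilde u_n/|\tilde u_n|$, with $\vartheta=0$ if $\tilde u_n=0$. This vector is $\mathcal F_n$-measurable, so $\mathbb E\langle\vartheta,M_n\rangle=0$. The function $y\mapsto|y|-\langle\vartheta,y\rangle$ is 2-Lipschitz and vanishes at $0$ and at $\tilde u_n$. Therefore

$$\mathbb E|M_n|\le2\,\mathbb E\min\big(|M_n|,\,|M_n-\tilde u_n|\big).$$

The minimum is zero on $\{\tau\le n\}$, and $\mathbb P(n<\tau<\infty)\to0$. On $\{\tau=\infty\}$,

$$|M_n-\tilde u_n|/s_n=\lambda^{1/2-a}\,|u_{\lambda n}|/s_{\lambda n}+o_P(1).$$

Since $a>1/2$, tightness of $x_n/s_n$ and the $L^\alpha$ bound give $\lim_{\lambda\to\infty}\limsup_n\mathbb E|M_n|/s_n=0$. This contradicts (33). ∎

### D.1 Proof of Theorem 7.1

Suppose that $a>a_p$ and $\sqrt n\,\bar z_n=O_P(1)$, or that $a=a_p$ and (5) holds. By Lemma A.1(1), $|\Pi H(x_k)-Au_k|\lesssim|u_k|^{p-1}+D_k$. By Lemma D.1, $\sum_{k=n}^{2n}D_k=O_P(n\eta_n)=o_P(\sqrt n)$. With $y_k=u_k/\varepsilon_k$ we also have

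$$\frac1n\sum_{k=n}^{2n}|y_k|^p=O_P(1),\qquad\frac1{\sqrt n}\sum_{k=n}^{2n}|u_k|^{p-1}\le\sqrt n\,\gamma_n\cdot\frac1n\sum_{k=n}^{2n}|y_k|^{p-1}.$$

If $a>a_p$, then $\sqrt n\,\gamma_n\to0$ and the last average is $O_P(1)$.

If $a=a_p$, then $\sqrt n\,\gamma_n$ is constant and $s_n\asymp\varepsilon_n$. So $y_k\to0$ in probability by Lemma D.1. The bound $|y|^{p-1}\le\min(|y|,b)^{p-1}+|y|^p/b$, with $b$ large, shows that the last average is $o_P(1)$.

In both cases (32) holds, contradicting Lemma D.2. ∎

### D.2 Proof of Theorem 7.2

**The two fields near $0$.** For the first class, let

$$h(s,t)=\tfrac12t^2+s^2t^2+s^4t+s^6 .$$

Its second derivatives satisfy

$$h_{tt}\ge1,\qquad h_{ss}=2(t+3s^2)^2+12s^4\ge c(t^2+s^4),\qquad h_{st}^2\le32s^2(t^2+s^4).$$

So $h$ is convex near $0$. There we also have

$$h\ge c(t^2+s^6),\qquad h_s=O(|s|^5+t^2),\qquad h_t\ge t+\tfrac12s^4-2t^2 .$$

Take $\theta=(u',v')$, $\mu=(u'',v'')$ and $f=u'u''+h(u',v')-h(u'',v'')$. Put $u=(u',u'')$, $v=(v',v'')$ and $p=6$. Then $\mathcal G\ge cD\ge c'|z|^6$ near $0$.

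For the second class, take $u\in\mathbb R^2$, $v\in\mathbb R$ and $p=4$. With $A$ the rotation by a right angle, let

$$H(u,v)=\big(Au+|u|^2u,\ v+|u|^2\big).$$

This field is monotone, since the quadratic form of its Jacobian at a vector $(\dot u,\dot v)$ equals $|u|^2|\dot u|^2+\langle u,\dot u\rangle^2+(\langle u,\dot u\rangle+\dot v)^2$. Also $\langle H(z),z\rangle=|u|^4+v|u|^2+v^2\ge D/2$.

**Extension.** Choose a small $\delta>0$ and a compactly supported smooth cutoff $\chi$ equal to one on the ball of radius $\delta$. Choose a smooth convex function $\Upsilon$ with bounded Hessian that vanishes on the closed ball of radius $\delta/2$ and has positive definite Hessian outside it. For large $C$, the function $\chi h+C\Upsilon$ is globally convex and the field $\chi H+C\nabla\Upsilon$ is globally monotone. With these replacements both fields are smooth and Lipschitz, and they are unchanged near $0$.

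**Failure of $\sqrt n$-consistency.** In both examples $Q$ is invertible and $\mathcal E$ is the $u$-plane. Let $\sigma(z)$ be the sum of the $v$-coordinates of $z$. Near $0$,

$$\langle H(z),z\rangle\ge cD,\qquad|\Pi H(z)-Au|\lesssim|u|^{p-1}+D,\qquad\sigma(H(z))\ge\sigma(z)+c|u|^{p-2}-CD.\tag{34}$$

By the first inequality, the proofs of Theorem 5.1 and of (19) apply with $V=|z|^2$. So $x_k=z_k\to0$ almost surely, and both lemmas are available.

Suppose $\sqrt n\,\bar z_n=O_P(1)$. By (14),

$$\sum_{k=n}^{2n}\sigma(H(z_k))=\sum_{k=n}^{2n}\frac{\sigma(z_k)-\sigma(z_{k+1})}{\eta_k}+O_P(\sqrt n).$$

Sum by parts. By Lemma D.1 the boundary terms are $O_P(s_n/\eta_n)=O_P(\sqrt n)$. By Cauchy–Schwarz and the same lemma, the other terms contribute at most

$$\frac C{n\eta_n}\sum_{k=n}^{2n}|v_k|=O_P(\eta_n^{-1/2})=o_P(\sqrt n).$$

We also have $\sum_{k=n}^{2n}\sigma(z_k)=O_P(\sqrt n)$ by hypothesis, and $\sum_{k=n}^{2n}D_k=o_P(\sqrt n)$. The third inequality in (34) now gives $\sum_{k=n}^{2n}|u_k|^{p-2}=O_P(\sqrt n)$. Since $u_k\to0$ almost surely, $\sum_{k=n}^{2n}|u_k|^{p-1}=o_P(\sqrt n)$. The second inequality in (34) then yields (32), contradicting Lemma D.2. ∎
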